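# The Price of Hygiene in Incentivized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a platform get self-interested agents to explore an MDP if every dataset it shows them must be correct at face value? Simchowitz and Slivkins call such datasets *hygienic*, and their algorithm mixes them with hallucinated ones. We ask what is lost when hygiene is required in every episode. With deterministic rewards, exploration can become impossible. With noisy rewards it remains possible under mild conditions, but the price can be doubly exponential. We give an MDP with four states, two actions, horizon $H$ and independent uniform priors that can be explored in $O(H)$ episodes with hallucination, while the best hygienic algorithm needs $\exp(2^{\Theta(H)})$. Its optimal hygienic regret over $K$ episodes grows as $K^{1-2^{-\Theta(H)}}$. The cause is a counting identity: a hygienic dataset can neither invent observations nor omit the evidence that made its own collection possible.

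## 1 Introduction

A recommendation platform often supports its advice with data, such as the travel times of earlier drivers. How much exploration can it induce if this data has to mean what it appears to mean?

The question arises from the work of Simchowitz and Slivkins (2024) on incentivized reinforcement learning. Their algorithm, Hidden Hallucination, shows each agent a *ledger* of past trajectories. They call a ledger *hygienic* if an agent who knows the algorithm draws the same conclusions from it as one who simply believes it. Their analysis depends on the hygiene of their honest ledgers. The ledger an agent actually receives is not hygienic, because with small probability its rewards are made up. We ask whether this can be avoided, and at what cost.

**Problem formulation.** An MDP has $S$ states, at most $A$ actions per state, $H$ stages and a known initial state. Each state-action-stage triple $z$ either pays a known constant in $[0,1]$ or is *uncertain*, in which case it pays a Bernoulli reward with unknown mean $r(z)$. Transitions may be unknown, and are deterministic except in Theorem 4.3. The model $\mu$ is drawn from a *reward-independent* prior: the means are independent of one another and of the transitions.

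A ledger is a finite list of policy-trajectory pairs, possible under the prior, in which the rewards of some triples may be censored. Its *canonical posterior* $\Pr_{\rm can}[\,\cdot\mid\lambda]$ is the posterior one would hold if the listed policies had been fixed in advance and had produced the listed data.

In episode $k$ the algorithm shows a new agent a ledger $\lambda_k$, which may be any randomized function of the past. The agent knows the algorithm and $k$. She runs a Markovian policy of highest posterior expected value, and the algorithm observes her trajectory. The designer fixes a tie-breaking rule that depends only on $(k,\lambda_k)$. We call the algorithm **hygienic** if
$$\Pr[\mu\in\cdot\mid\lambda_k]=\Pr\nolimits_{\rm can}[\,\cdot\mid\lambda_k]\qquad\text{almost surely, for every }k.$$
The objective is *traversal*: to visit every reachable triple.

**Challenges.** Hygiene constrains beliefs and says nothing explicit about how a ledger is produced. It even permits some cherry-picking. Take three samples of a coin with bias $\theta$. Show all three if they agree, and otherwise show one success and one failure. The three reports have probabilities $\theta^3$, $(1-\theta)^3$ and $3\theta(1-\theta)$, so this rule is hygienic. A lower bound must therefore cover more than the disclosure of unbiased subhistories.

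**Results and techniques.** Call a prior *punishable* if it meets the assumption of Simchowitz and Slivkins, under which every mean reward may be very small. The table gives the number of episodes for traversal, treating the parameters of the prior and the noise as constants.

| Setting | With hallucination | Hygienic |
|---|---|---|
| Punishable, deterministic rewards | $\exp(O(SAH))$ (known) | can be impossible |
| Punishable, noisy rewards | $\exp(O(SAH))$ (known) | $\exp(O(SAH^2))$ |
| The "ladder" MDP, $S=4$, $A=2$ | $O(H)$ | $\exp(2^{\Theta(H)})$ |

The last row is our main result (Theorem 3.1). It matches a general upper bound of $\exp(2^{O(SAH)})$, which holds for Beta priors whenever agents can be persuaded with a constant margin (Theorem 2.5). The separation carries over to regret (Theorem 5.1).

The lower bound rests on Lemma 3.2: a hygienic ledger reports each outcome exactly as many times as the *minimum* over the histories that can produce that ledger. So if a triple could only be explored after some coin looked bad, then every ledger that reports on the triple must also report that many failures of the coin. In the ladder, a single coin must look alternately good and bad. Each ledger has to outweigh the evidence it inherits, and its size doubles at every step.

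**Discussion and limitations.** We treat Bernoulli rewards and reward-independent priors only. The ladder is not punishable, since most of its rewards are known.

The doubly exponential bound survives a small constant *relative* error in the posterior. It does not survive a constant *additive* error $\varepsilon$, which allows hallucination at rate $\varepsilon$ and gives traversal in $O(H/\varepsilon)$ episodes. We show that a nearly polynomial dependence on $1/\varepsilon$ is then necessary (Theorem 4.2).

**Map of the paper.** Section 2 gives two hygienic algorithms, and Section 3 proves the separation. Section 4 covers approximate hygiene and randomized transitions, with proofs in the appendices. Section 5 concerns regret.

### 1.1 Related Work

Incentivized exploration goes back to Kremer, Mansour and Perry (2014) and Che and Hörner (2018). Mansour, Slivkins and Syrgkanis (2020) hide rare exploration among many rounds of exploitation. Ledgers, hygiene, hallucination and the traversal objective are due to Simchowitz and Slivkins (2024), and our fast algorithm for the ladder adapts theirs.

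The closest other work is by Immorlica, Mao, Slivkins and Wu (2020). They study bandits in which each agent sees a subhistory that is fixed in advance and contains everything its own agents saw. They observe that such subhistories can be taken at face value, and obtain optimal regret rates for a constant number of arms with means in $[1/3,2/3]$. Both of our hygienic algorithms use their idea of independent "focus groups" that explore through lucky noise. Their disclosure structure is sufficient for hygiene. Our lower bounds come from a necessary condition, and so apply to every hygienic algorithm.

For unrestricted signals, the cost of initial exploration is studied by Sellke and Slivkins (2023), Hu et al. (2022), Sellke (2023), and Schiffer and Sellke (2025). The lower bounds there are singly exponential in the problem size. The use of all-zero samples to start exploration also appears in that line of work. Ramalingam, Bastani and Roth (2026) and Chakarov, Cohen and Srebro (2026) relax the assumptions on priors and agent behavior, without requiring hygiene.

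In statistics, hygiene corresponds to ignorability of the reporting process (Rubin 1976; Dawid and Dickey 1977; Jaeger 2005). Ignorable reporting need not be sequential (Gill, van der Laan and Robins 1997), and the cubic identity in our example is classical. Comparing orders of vanishing, as in Lemma 3.2, is familiar from Bernoulli factories (Keane and O'Brien 1994). We know of no earlier lower bound for exploration under hygiene alone.

## 2 Our Algorithms: Restart and Replay

**Preliminaries.** Both algorithms run independent *trials* of $T$ episodes and show an agent only data from her own trial. They are hygienic by the following standard fact (compare Simchowitz and Slivkins, Section 3.1, and Immorlica et al., Section 3.2.1).

**Lemma 2.1.** *Suppose $\lambda_k$ lists the true trajectories of a fixed set of episodes, with censoring determined by the listed transitions. If $\lambda_k$ determines the ledger shown in each of those episodes, then it is hygienic.*

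*Proof.* Given $\mu$, the probability of $\lambda_k=\lambda$ is the likelihood of the uncensored data in $\lambda$, times the indicator that its policies and censoring obey the rules. The indicator depends only on $\lambda$, so it cancels in Bayes' rule. ∎

**Restart.** This algorithm shows each agent all earlier trajectories of her trial. Following Simchowitz and Slivkins, let
$$r_{\min}=\min_z\mathbb E[r(z)],\qquad f_{\min}(u)=\min_z\Pr[r(z)\le u].$$
The prior is *punishable* if $r_{\min}>0$ and $\mathcal C:=f_{\min}(r_{\min}/2H)>0$.

**Theorem 2.2.** *For a punishable prior, run Restart with $T=\lceil4SAH(1+r_{\min}^{-1}\ln(1/\mathcal C))\rceil$. If all true means are at most $1-\beta$, each trial traverses with probability at least $\beta^{HT}$. Hence $T\lceil\beta^{-HT}\ln(1/\delta)\rceil$ episodes suffice with probability $1-\delta$.*

*Proof.* With probability at least $\beta^{HT}$, all rewards in a trial are zero. We show that such a trial traverses.

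Let $m_z(j)$ be the posterior mean of $r(z)$ after $j$ zeros. Then $\prod_{j<N}(1-m_z(j))=\mathbb E[(1-r(z))^N]\ge f_{\min}(u)(1-u)^N$. Taking logarithms gives, for $u\le1/2$,
$$\sum_{j<N}m_z(j)\le\ln(1/f_{\min}(u))+1.4\,uN.\tag{2.1}$$

Suppose some reachable triple is never visited. Then every agent can follow recorded transitions to an unvisited triple, so her optimal value is at least $r_{\min}$. All but $SAH$ episodes visit no new triple. In each of these the ledger determines the agent's path, so the posterior means along that path sum to at least $r_{\min}$. Summing (2.1) over triples with $u=r_{\min}/2H$ gives
$$(T-SAH)\,r_{\min}\le SAH\ln(1/\mathcal C)+0.7\,r_{\min}T,$$
which contradicts the choice of $T$. ∎

**Remark 2.3 (noise is needed).** Take two arms with $r(1),r(2)\in\{0,1\}$ and prior means $2/3$ and $1/2$. This prior is punishable, yet no hygienic algorithm tries arm 2 when $r(1)=1$. Indeed, suppose this holds before episode $k$. Then $\lambda_k$ has the same law under the models $(1,0)$ and $(1,1)$, and hygiene makes it consistent with both. It therefore shows no reward of arm 2 and no zero of arm 1, so agent $k$ also picks arm 1.

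**Beyond punishable priors.** Punishment makes all visited triples look bad. More generally, one may need some to look good and others bad.

Let $\lambda$ be a ledger with all rewards censored, and let $W$ be its set of triples. Whether a policy *leaves* $W$, meaning that it visits a triple outside $W$, is determined by $\lambda$. For a vector $m$ of mean rewards, call a policy *$m$-optimal* if it maximizes $\sum_z m(z)\Pr_{\rm can}[\text{the policy visits }z\mid\lambda]$.

**Definition 2.4.** The prior is *$\gamma$-persuadable* if, for every such $\lambda$ for which some policy leaves $W$, there is a target $r^\circ\in[0,1]^W$ with the following property. If $m$ is within $\gamma$ of $r^\circ$ on each uncertain triple of $W$ and equals the prior mean elsewhere, then some $m$-optimal policy leaves $W$.

For known transitions, the case $\gamma=0$ is necessary for traversal with any signals whatsoever. To see this, consider the first episode in which leaving $W$ has positive probability. The posterior means outside $W$ still equal the prior means, and those inside $W$ supply a target.

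**Replay.** Restart may stop sampling a triple once it looks bad. To obtain more samples of it, we show an old ledger again.

Assume each uncertain mean has a $\mathrm{Beta}(a,b)$ prior with $a+b\le M$, for an integer $M$. Put $g=\lceil1/\gamma\rceil$ and $s_\ell=g(M+1)(g+1)^{\ell-1}$. A trial has phases $\ell=1,\dots,SAH$, each of which runs as follows.

1. Let $\Lambda_\ell$ list all trajectories from earlier phases of the trial.
2. Show each of $\Lambda_1,\dots,\Lambda_\ell$ to $s_\ell$ agents.

Ties are broken by a fixed function of the ledger, in favor of policies that leave its set of triples.

**Theorem 2.5.** *Let such a prior be $\gamma$-persuadable, with $0<\gamma\le1$. A trial of Replay has length $T\le SAH(M+1)(3/\gamma)^{SAH}$. If all uncertain means lie in $[\beta,1-\beta]$, it traverses with probability at least $\beta^{HT}$.*

*Proof.* The length is $\sum_\ell\ell s_\ell$, which obeys the stated bound. Fix the true model. By hygiene, all agents shown $\Lambda_j$ take the same path $P_j$. So the transitions in $\Lambda_{\ell+1}$ are determined before phase $\ell$ starts, and so is their target $r^\circ$ if a reachable triple is still missing.

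Let the uncertain triple $z$ lie on $c\ge1$ of the paths $P_1,\dots,P_\ell$. It receives $cs_\ell$ samples in phase $\ell$, and has received at most $c\sum_{j<\ell}s_j$ before. Prescribe its new rewards so that exactly $\lfloor r^\circ(z)cs_\ell\rfloor$ of them equal 1. Its posterior mean under $\Lambda_{\ell+1}$ then differs from $r^\circ(z)$ by at most
$$\frac{M+1+c\sum_{j<\ell}s_j}{cs_\ell}\le\frac{M+1+\sum_{j<\ell}s_j}{s_\ell}=\frac1g\le\gamma .$$
Hence $P_{\ell+1}$ contains a new triple, and $SAH$ phases suffice. At most $HT$ rewards are prescribed, and each takes its prescribed value with conditional probability at least $\beta$. ∎

## 3 Analysis: A Doubly Exponential Separation

**Theorem 3.1.** *For each $n\ge3$ there is an MDP with $S=4$, $A=2$, $H=n+3$, known transitions, and $n+1$ uncertain means that are independent and uniform on $[0,1]$, such that:*

- *(a) an algorithm that hallucinates traverses it almost surely in $O(n)$ episodes;*
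- *(b) every hygienic algorithm traverses it within $K$ episodes with probability at most $2K(27/32)^{2^{n-3}}$;*
- *(c) Replay traverses it with probability at least $1/2$ in $\exp(2^{O(n)})$ episodes.*

We first prove the counting identity, then describe the MDP, and then prove the three parts.

### 3.1 What a Hygienic Ledger Must Contain

A *history* is the list of all policy-trajectory pairs before a given episode. For a history or ledger $\omega$, let $N_\omega(z,o)$ count its uncensored rewards at $z$ that equal $o\in\{0,1\}$. For a fixed episode $k$, say that $\omega$ *lies behind* $\lambda$ if, with positive probability, the history is $\omega$ and $\lambda_k=\lambda$.

**Lemma 3.2 (no forging, no forgetting).** *Suppose each uncertain mean has infinite support, $\lambda_k$ is hygienic, and $\Pr[\lambda_k=\lambda]>0$. Then for each uncertain $z$ and each $o\in\{0,1\}$,*
$$N_\lambda(z,o)=\min\{N_\omega(z,o):\ \omega\text{ lies behind }\lambda\}.$$

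*Proof.* Write $r^\omega=\prod_z r(z)^{N_\omega(z,1)}(1-r(z))^{N_\omega(z,0)}$, where the product is over uncertain triples. Given the means $r$, the probability that the history is $\omega$ and $\lambda_k=\lambda$ equals $c_\omega r^\omega$. The factor $c_\omega\ge0$ accounts for the transitions and the algorithm's randomness. It does not depend on $r$, and it is positive exactly when $\omega$ lies behind $\lambda$.

Relative to the prior, the true posterior of $r$ has density proportional to $\sum_\omega c_\omega r^\omega$, and the canonical posterior has density proportional to $r^\lambda$. So for some $w>0$,
$$\sum_\omega c_\omega r^\omega=w\,r^\lambda\tag{3.1}$$
almost surely. Both sides are polynomials. By continuity they agree on the support of the prior, which is a product of infinite sets, so they are identical.

Set all other means to $1/2$, and let the probability $t$ of outcome $o$ at $z$ tend to zero. No terms cancel, so the left side has order $t^{\min N_\omega(z,o)}$. The right side has order $t^{N_\lambda(z,o)}$. ∎

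**Remark 3.3.** The lemma shows that Theorem 2.2 cannot be made polynomial. Take a bandit with $A-1$ arms of prior $\mathrm{Beta}(2,1)$ and one uniform arm, and let bars denote posterior means. The uniform arm has posterior mean $1/2$ until it is tried. Its first pull therefore requires $X:=\prod_{i<A}(1-\bar r(i))\ge2^{1-A}$. Canonical posteriors are products, so $\mathbb E X=3^{1-A}$. By Markov's inequality, traversal with probability $1/2$ takes $\Omega((3/2)^A)$ episodes. Without hygiene, $\mathrm{poly}(A)$ episodes suffice (Sellke and Slivkins 2023).

### 3.2 The Ladder

The stages are numbered $0,\dots,n+2$. The states are *road*, *ladder*, *lane 0* and *lane 1*, and the agent starts on the road.

| State | Action | Stages $h$ | Next state |
|---|---|---|---|
| road | stay | $0,\dots,n-1$ | road |
| road | enter | $0,\dots,n$ | ladder |
| ladder | climb | $1,\dots,n$ | ladder |
| ladder | leave | $1,\dots,n+1$ | lane $(h-1)\bmod2$ |
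| either lane | continue | up to $n+2$ | the same lane |

Climbing at stage $i$ is called *rung $i$* and has uncertain mean $\xi_i$. The last step of lane 1 is called the *coin* and has uncertain mean $\theta$. Every other triple at stage $h$ pays $c_h$, where $c_1=c_{n+2}=0.5$ and $c_h=0.7$ otherwise.

A path uses an interval of rungs, and both lanes can also be reached with no rungs. Up to a common constant, the value of a path is the sum of $\xi_j-c_j$ over its rungs plus its mean final reward. If its last rung is $i$, it ends in lane $i\bmod2$.

Let $\theta_i=\theta$ for odd $i$ and $\theta_i=1-\theta$ for even $i$. Then lane $i\bmod 2$ is better than the other lane by $\theta_i-0.5$, and $\theta_{i-1}=1-\theta_i$.

**Lemma 3.4.** *Let $i\ge2$, and let bars denote an agent's posterior means.*

- *(a) If $\bar\xi_{i-1},\bar\theta_i>0.9$, $\bar\xi_i=0.5$, and $\bar\xi_j\le0.5$ for all other $j$, then every optimal path uses rung $i$.*
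- *(b) If an optimal path has last rung $i$, and $\bar\xi_i\le0.5+\tau$ with $\tau<0.2$, then $\bar\xi_{i-1},\bar\theta_i\ge0.7-\tau$.*

*Proof.* (a) Measure values relative to a rung-free path into lane $i\bmod2$, and put $v=\bar\xi_{i-1}-c_{i-1}>0.2$. The path with rungs $i-1$ and $i$ has value $v-0.2>0$. A path that avoids rung $i$ has value at most $v-0.4$ if it uses rung $i-1$, and at most $0$ otherwise.

(b) Rung $i$ loses at least $0.2-\tau>0$. It is not the only rung used, since a rung-free path into the same lane would then be better. Leaving two rungs earlier keeps the lane, so $\bar\xi_{i-1}-c_{i-1}\ge0.2-\tau$. Leaving one rung earlier switches the lane, so $\bar\theta_i-0.5\ge0.2-\tau$. ∎

### 3.3 Full Proof of Theorem 3.1

**Part (a).** Fix integers $N\ge18$ and $n_{\rm ph}\ge7220$. Under the empty ledger, every path that avoids rungs $2,\dots,n$ is optimal. Use tie-breaking to run each of the $n+1$ rung-free paths once, and the path whose only rung is rung 1 a total of $N$ times. This visits all reachable triples except rungs $2,\dots,n$, and collects at least $N$ samples each of rung 1 and the coin.

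Call a coin sample *$i$-favorable* if it equals $i\bmod2$, which happens with probability $\theta_i$. For $i=2,\dots,n$ in turn, run $N$ phases of $n_{\rm ph}$ episodes.

The honest ledger for these phases has a fixed shape. Its only uncertain rewards are the first 18 samples of rung $i-1$ and the first 18 samples of the coin. By induction these samples are always available, so given $\mu$ they are independent Bernoulli variables. Let $\lambda^*$ be the realization in which all the rung samples are 1 and all the coin samples are $i$-favorable. In one uniformly random episode of each phase, show $\lambda^*$. In the others, show the honest ledger.

The honest ledger equals $\lambda^*$ with probability $1/19^2$. An agent who sees $\lambda^*$ therefore assigns probability at most $361/n_{\rm ph}\le1/20$ to hallucination. For her, $\bar\xi_{i-1}=\bar\theta_i\ge0.95-0.45/20>0.9$, and all other rungs have mean $0.5$. By Lemma 3.4(a) she uses rung $i$.

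Thus every uncertain triple receives $N$ samples within $O(nNn_{\rm ph})$ episodes. Take $N=18$ and $n_{\rm ph}=7220$.

**Part (b).** Fix a hygienic algorithm.

**Claim 3.5.** *Almost surely, the rungs are first visited one at a time and in order. The ledger that causes the first visit to rung $i\ge2$ contains a reward of rung $i-1$ and has $\bar\theta_i\ge2/3$.*

*Proof.* By Lemma 3.2, a ledger contains no reward of an unvisited rung, so such a rung has posterior mean $0.5$. Suppose the visited rungs form a prefix and an agent uses a new rung. Then her last rung $i$ is new. If $i\ge2$, Lemma 3.4(b) gives $\bar\xi_{i-1},\bar\theta_i\ge0.7$. So her ledger contains a reward of rung $i-1$, and that rung has already been visited. ∎

**Claim 3.6.** *Almost surely, the ledger that causes the first visit to rung $i$ contains at least $2^{i-1}-1$ coin samples that are $i$-favorable.*

*Proof.* We use induction on $i$, the case $i=1$ being trivial. Suppose $\lambda$ causes the first visit to rung $i\ge2$ in episode $k$ with positive probability. Its posterior for $\theta_i$ is $\mathrm{Beta}(a,b)$, where $a-1$ counts its $i$-favorable samples and $b-1$ counts its $(i-1)$-favorable ones.

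Let $\omega$ be any history behind $\lambda$. Since $\lambda$ contains a reward of rung $i-1$, Lemma 3.2 shows that $\omega$ visits that rung. By induction, the ledger that caused the first such visit contained at least $2^{i-2}-1$ samples that are $(i-1)$-favorable. By Lemma 3.2 applied to that earlier episode, $\omega$ contains at least as many.

This holds for *every* history behind $\lambda$. By Lemma 3.2 it therefore holds for $\lambda$ itself, so $b\ge2^{i-2}$. Claim 3.5 now gives $a\ge2b\ge2^{i-1}$. ∎

A ledger this large is rarely misleading. Let $\varphi(y)=\frac{27}4y^2(1-y)$, which is at most 1 on $[0,1]$. For integers $a\ge2b\ge2$ and $0<y\le1/2$, the exponential Markov inequality with base $u=2(1-y)/y$ gives
$$\Pr[\mathrm{Beta}(a,b)\le y]=\Pr[\mathrm{Bin}(a+b-1,y)\ge a]\le(1-y+yu)^{3a/2}u^{-a}=\varphi(y)^{a/2}.$$

Let $V_i$ be the event that rung $i\ge2$ is visited within $K$ episodes. On $V_i$, one of the $K$ ledgers has $a\ge\max(2b,2^{i-1})$. By hygiene, the bound above applies to the true conditional law of $\theta_i$ given any such ledger. A union bound over episodes yields
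$$\Pr[V_i,\ \theta_i\le y]\le K\,\varphi(y)^{2^{i-2}}.\tag{3.2}$$

Traversal requires both $V_{n-1}$ and $V_n$, and one of $\theta_{n-1},\theta_n$ is at most $1/2$. Since $\varphi(1/2)=27/32$, part (b) follows.

**Part (c).** We check that the ladder is $\frac1{20}$-persuadable. There are three cases for $W$.

- *The coin is not in $W$.* Give all rungs in $W$ the target 0. A rung-free path into lane 1 is optimal and leaves $W$.
- *The coin is in $W$, and $i$ is the lowest missing rung.* Give $\theta_i$ the target 1, rung $i-1$ (if there is one) the target 1, and the other rungs in $W$ the target 0. For $i\ge2$, apply Lemma 3.4(a). For $i=1$, the path whose only rung is rung 1 is optimal.
- *All uncertain triples are in $W$.* Take any path that leaves $W$. Give its rungs the target 1 and the other rungs the target 0. Give the coin the target in $\{0,1\}$ that favors its lane. This path is then optimal.

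Apply Theorem 2.5 with $M=2$ and $\beta=1/(8n+8)$, so that $T=2^{O(n)}$. All means lie in $[\beta,1-\beta]$ with probability at least $3/4$. In that case, one of $\lceil\beta^{-HT}\ln4\rceil$ trials traverses with probability at least $3/4$. ∎

## 4 Extensions: Approximate Hygiene and Randomized MDPs

**Results: relative error.** The lower bound does not require exact equality of posteriors.

**Corollary 4.1.** *Theorem 3.1(b) holds, with an extra factor $61/60$, if the density of each true posterior relative to the canonical one lies in $[59/60,\,61/60]$.*

*Proof.* By continuity, the left side of (3.1) now lies between two positive multiples of $r^\lambda$ on the whole cube. The orders of vanishing still agree, so the conclusion of Lemma 3.2 holds. True and canonical means differ by at most $1/60$. Lemma 3.4(b) with $\tau=1/60$ then gives canonical means of at least $0.7-2/60=2/3$. Hence Claims 3.5 and 3.6 hold for the canonical posterior, and (3.2) loses a factor $61/60$. ∎

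**Results: additive error.** Call an algorithm *$\varepsilon$-hygienic* if, in each episode, the expected total variation distance between the true and canonical posteriors is at most $\varepsilon$.

The algorithm of Theorem 3.1(a) is $(1/n_{\rm ph})$-hygienic. Its posterior differs from the canonical one only at $\lambda^*$, and there by at most the conditional probability of hallucination. So $O(n/\varepsilon)$ episodes suffice. No algorithm can replace $1/\varepsilon$ by a polylogarithmic factor.

**Theorem 4.2.** *Let $2^{-2^{n-1}}\le\varepsilon\le(7n)^{-8}$. If an $\varepsilon$-hygienic algorithm traverses the ladder within $K$ episodes with probability at least $1/2$, then*
$$K\ge(1/\varepsilon)^{1/(4\lceil\log_2\log_2(1/\varepsilon)\rceil)}.$$

Lemma 3.2 fails under additive error. The proof in Appendix A replaces it by a reflection inequality for Beta distributions.

**Results: randomized transitions.** Noise also replaces hallucination under the assumption that Simchowitz and Slivkins make for randomized MDPs with reward-independent priors. A triple is *$\rho$-reachable* if some policy visits it with probability at least $\rho$ in the true model. As in their algorithm, we censor the rewards of under-explored triples, here those visited fewer than $N$ times in the current trial. The censored set only shrinks during a trial, so Lemma 2.1 still applies.

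**Theorem 4.3.** *Let $\rho,\delta\in(0,1]$, and assume $r_{\min}>0$ and $\mathcal C_\rho:=f_{\min}(r_{\min}\rho/18H)>0$. For a large enough absolute constant $c$, run censored Restart with*
$$N\ge cH^2\rho^{-2}\big(S+\ln(SAH/\delta)\big),\qquad T=\left\lceil\frac{10\,SAH\,(N+\ln(1/\mathcal C_\rho))}{\rho\,r_{\min}^2}\right\rceil .$$
*Condition on any mean rewards that are all at most $1-\beta$. With probability at least $1-\delta$, every $\rho$-reachable triple is visited $N$ times within $T\lceil\beta^{-HT}\ln(4/\delta)\rceil$ episodes.*

The proof is in Appendix B.

## 5 Regret Implications

The unexplored rungs matter for welfare. Let $\mathrm{regret}(K)$ be the Bayesian regret over $K$ episodes, measured against the best policy for the true model. Hygiene changes its exponent.

**Theorem 5.1.** *Consider the ladder with $n\ge6$, and let $D=2^{n-2}$.*

- *(a) With hallucination, one can achieve $\mathrm{regret}(K)=O(n^2K^{2/3})$.*
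- *(b) Every hygienic algorithm has $\mathrm{regret}(K)\ge K^{1-1/(D-1)}/(1500D)$ for every $K$.*
- *(c) Given $K$, a hygienic algorithm achieves $\mathrm{regret}(K)=O_n(K^{1-2^{-O(n)}})$.*

*Proof.* (a) Suppose each uncertain triple has $N$ samples. The path that is best for the averages of the first $N$ samples loses at most the sum of the $n+1$ estimation errors. In expectation this is at most $(n+1)/\sqrt N$. An agent shown the full history does at least as well in expectation. Collect $N=\max(18,\lceil K^{2/3}\rceil)$ samples as in Theorem 3.1(a), and then show the full history.

(b) Let $B$ be the event that $\xi_j\le0.5$ for all $j\le n-2$ and $\xi_{n-1},\xi_n\ge0.8$. It has probability $1/(25D)$ and is independent of $\theta$. Put $y=K^{-1/(D-1)}/6$. By (3.2), $\varphi(y)\le(3y)^2$ and $D\ge16$,
$$\Pr[V_{n-1},\ \theta_{n-1}\le y]\le K(3y)^D=3y\,2^{1-D}\le\frac{y}{50D}.$$
So with probability at least $y/(50D)$, the event $B$ holds, $\theta_{n-1}\le y$, and rung $n-1$ is never visited. By Claim 3.5, rung $n$ is then not visited either. The path using just these two rungs ends in the better lane, and it beats every path taken by at least $0.2$. The regret is therefore at least $0.2\,Ky/(50D)$.

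(c) Run Replay for $\lfloor\sqrt K/T\rfloor$ trials, where $T=2^{O(n)}$, and then show the full history. This is hygienic by Lemma 2.1. Let $\beta=K^{-1/(4HT)}$. Outside a set of models of probability at most $2(n+1)\beta$, the trials traverse independently, each with probability at least $K^{-1/4}$. By Chebyshev's inequality, $\Omega_n(K^{1/4})$ of them succeed, except with probability $O_n(K^{-1/4})$. As in (a), each later agent loses $O_n(\beta+K^{-1/8})=O_n(\beta)$. The total regret is $O_n(K^{1-1/(4HT)})$. ∎

## 6 Conclusions and Open Questions

Hallucination persuades an agent to explore, and it also makes her exploration independent of past rewards, so that her data can later be shown without the evidence that persuaded her. A hygienic algorithm must keep that evidence. When later steps need the opposite evidence, the cost of traversal can grow from linear to doubly exponential.

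Three questions remain open. Does a lower bound of $\exp(2^{\Omega(SAH)})$ hold when $S$ and $A$ also grow? Is the factor $\log\log(1/\varepsilon)$ in Theorem 4.2 necessary? What is the price of hygiene for continuous rewards, where there are no counts to compare?

## Appendix A: Proof of Theorem 4.2

**Lemma A.1 (reflection).** *If $X\sim\mathrm{Beta}(a,b)$ with $a\ge2b$, then $\Pr[X\le y]\le\Pr[1-X\le y^2]$ for $0<y\le1/2$.*

*Proof.* Let $p$ be the density of $X$. The two sides equal $\int_0^yp(t)\,dt$ and $\int_0^y2t\,p(1-t^2)\,dt$. The ratio of the integrands is
$$\frac{2t\,p(1-t^2)}{p(t)}=\frac2{1+t}\cdot\Big(\frac{1-t^2}t\Big)^{a-2b}\cdot\big((1-t)(1+t)^2\big)^b.$$
Each of the three factors is at least 1 for $0<t\le1/2$. ∎

Let $Q_k$ be the law of $(\lambda_k,\mu)$ when $\lambda_k$ has its true distribution and $\mu$ is redrawn from the canonical posterior. It is within total variation $\varepsilon$ of the true joint law. Call a ledger *$j$-positive* if its canonical mean of $\xi_j$ exceeds $1/2$.

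**Lemma A.2 (forging is rare).** *Let $F_{k,j}$ be the event that $\lambda_k$ is $j$-positive although rung $j$ has not yet been visited. Then $\Pr[F_{k,j}]\le4\sqrt\varepsilon$.*

*Proof.* The histories in $F_{k,j}$ contain no reward of rung $j$, so this event is independent of $\xi_j$. A $j$-positive ledger gives $\xi_j$ a canonical law $\mathrm{Beta}(a,b)$ with integers $a>b\ge1$. For $t\le1/4$, that law gives $[0,t]$ mass at most
$$\binom{a+b-1}{a}t^a\le\frac{(4t)^a}4\le4t^2.$$
Passing to $Q_k$, we get $t\Pr[F_{k,j}]=\Pr[F_{k,j},\ \xi_j\le t]\le\varepsilon+4t^2$. Take $t=\sqrt\varepsilon/2$. ∎

Call episode $k$ *bad* if some $F_{k,j}$ occurs, or if the two posteriors differ by more than $1/60$ in total variation. This has probability at most $4n\sqrt\varepsilon+60\varepsilon$. For $i\ge2$, let $E_i$ be the set of $(i-1)$-positive ledgers whose canonical mean of $\theta_i$ is at least $2/3$.

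Suppose no episode is bad. Then unvisited rungs have true posterior mean at most $0.5+1/60$. By Lemma 3.4(b), an agent whose last rung $i\ge2$ is new has canonical means at least $2/3$ for both $\xi_{i-1}$ and $\theta_i$. Her ledger thus lies in $E_i$, and rung $i-1$ has been visited. As in Claim 3.5, the rungs are discovered one at a time, and the first visit to each rung $i\ge2$ is caused by a ledger in $E_i$.

Put $\alpha_i(y)=\Pr[V_i,\ \theta_i\le y]$. Pass to $Q_k$, apply Lemma A.1, pass back, and apply Lemma A.2. For $y\le1/2$ this gives
$$\Pr[\lambda_k\in E_i,\ \theta_i\le y]\le2\varepsilon+\Pr[\lambda_k\in E_i,\ \theta_{i-1}\le y^2]\le2\varepsilon+4\sqrt\varepsilon+\alpha_{i-1}(y^2).$$
Sum over $k$ and add the probability that some episode is bad. Since $\varepsilon\le1/16$ and $n\ge3$,
$$\alpha_i(y)\le K\big(\alpha_{i-1}(y^2)+11n\sqrt\varepsilon\big).$$
Iterating from $\alpha_1(y)\le y$ gives $\alpha_i(1/2)\le K^{i-1}\big(2^{-2^{i-1}}+11n^2\sqrt\varepsilon\big)$.

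Let $j=\lceil\log_2\log_2(1/\varepsilon)\rceil$. Then $j\le n-1$ and $2^{-2^{j-1}}\le\sqrt\varepsilon$. One of $\theta_j,\theta_{j+1}$ is at most $1/2$, so
$$\tfrac12\le\Pr[\text{traversal}]\le\alpha_j(\tfrac12)+\alpha_{j+1}(\tfrac12)\le24\,n^2K^j\sqrt\varepsilon .$$
Since $48n^2\le\varepsilon^{-1/4}$, we conclude that $K^j\ge\varepsilon^{-1/4}$. ∎

## Appendix B: Proof of Theorem 4.3

Generate each reward as $\mathbf 1\{U\le r(z)\}$ with a fresh uniform variable $U$. Call a trial *lucky* if all $HT$ of its uniforms exceed $1-\beta$. Some trial is lucky except with probability $\delta/4$, and luck is independent of the transitions.

Consider the first lucky trial. All its rewards are zero. Let $\mathcal F_k$ be generated by the trajectories of its first $k-1$ episodes. By reward-independence, agent $k$'s posterior over transition models is their conditional law given $\mathcal F_k$.

**Upper bound on the agents' values.** Let $Y_k\in[0,H]$ be the sum of agent $k$'s posterior mean rewards along her realized trajectory. Her optimal value is $v_k=\mathbb E[Y_k\mid\mathcal F_k]$. The first $N$ visits to each triple contribute at most $N$ to $\sum_kY_k$, and (2.1) bounds the rest. By Azuma's inequality, except with probability $\delta/4$,
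$$\sum_{k\le T}v_k\le SAH\big(N+\ln(1/\mathcal C_\rho)\big)+0.08\,\rho r_{\min}T+H\sqrt{2T\ln(4/\delta)}\le0.3\,\rho r_{\min}T.\tag{B.1}$$
The last step uses the choices of $N$ and $T$.

**Lower bound on the agents' values.** Draw in advance the successive next states of each triple in this trial. Let $G$ be the event that, for every triple, the empirical law of the first $N$ draws is within total variation $\rho/8H$ of the true law. Hoeffding's inequality and a union bound over triples and sets of states give $\Pr[G^c]\le\delta/16$. By Doob's maximal inequality, except with probability $\delta/4$, the event $G$ holds and $\Pr[G\mid\mathcal F_k]\ge2/3$ for all $k$.

Let $Z_k$ be the set of triples censored in episode $k$. The probability that a policy hits $Z_k$ depends only on the transitions of triples outside $Z_k$. Its estimate from the first $N$ draws of those triples is therefore $\mathcal F_k$-measurable. On $G$, a stage-by-stage coupling shows that this estimate has error at most $\rho/8$.

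Suppose some $\rho$-reachable triple has fewer than $N$ visits at the end of the trial. It then lies in every $Z_k$, so in each episode some policy has estimated hitting probability at least $7\rho/8$. The posterior hitting probability of that policy is at least $\frac23\cdot\frac{3\rho}4=\rho/2$. Censored triples have posterior mean at least $r_{\min}$, so $v_k\ge\rho r_{\min}/2$ for every $k$. This contradicts (B.1). The exceptional events have total probability at most $3\delta/4$. ∎
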